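# A Short Proof that Clustering Fingerprints with Two Missing Values is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem CMV($p$), a set of binary fingerprint vectors, each with at most $p$ missing values, has to be split into as few clusters of pairwise compatible vectors as possible. Figueroa, Goldstein, Jiang, Kurowski, Lingas and Persson proved that CMV(2) is NP-hard. We give a short proof of their theorem by a direct reduction from vertex cover in arbitrary graphs, with three vectors per edge. The same reduction recovers the known result that CMV(2) has no polynomial-time approximation scheme unless P = NP.

*Keywords:* oligonucleotide fingerprinting, clustering, vertex cover, NP-hardness

## 1 Introduction

Oligonucleotide fingerprinting describes each clone of a DNA library by the outcomes of a series of hybridization experiments, some of which may be inconclusive. Asking for the fewest clone types that explain such data leads to the problem of *clustering with $p$ missing values*, CMV($p$). The problem is due to Figueroa, Borneman & Jiang (2004), who solved it in polynomial time for $p=1$ and proved it NP-hard for $p\ge 3$.

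Figueroa, Goldstein, Jiang, Kurowski, Lingas & Persson (2005) settled the remaining case by proving that CMV(2) is NP-hard. Their reduction starts from vertex cover in planar, cubic, 3-connected, triangle-free graphs, so it depends on a separate hardness theorem for that class (Uehara 1996). The positions of their vectors are the faces of a plane embedding, and compatibility is determined by a case analysis of the embedding.

Bonizzoni, Della Vedova, Dondi & Mauri (2010) later showed that CMV(2) is APX-hard. Their proof, as given in the preprint (Bonizzoni, Della Vedova & Dondi 2005), composes two reductions. The first replaces each vertex of a cubic graph by a gadget on five vertices and each edge by a gadget with four further vertices. The second encodes the resulting graph by a table of binary words whose Hamming distances have to be checked. Related hardness results, phrased in terms of matrix completion, appear in (Ganian, Kanj, Ordyniak & Szeider 2018).

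Here we prove the NP-hardness of CMV(2) by a single reduction, specified by a $3\times 3$ table. It needs no embedding, no restriction on the input graph and no normalization of solutions. The only outside fact it uses is the NP-completeness of vertex cover (Karp 1972).

Two ideas are borrowed. Representing edges by fingerprints, so that clusters play the role of covering vertices, is common to both earlier proofs. Our three vectors per edge imitate the classical device of subdividing every edge twice, which raises the vertex cover number by exactly the number of edges (Poljak 1974); Lee, Schmidt & Wright (2017) used this device for $k$-means clustering. Our contribution is the encoding, which realizes the subdivision of any graph with at most two missing values per vector. The proof is direct and does not invoke Poljak's result.

Section 2 fixes the terminology, and Section 3 contains the whole NP-hardness proof. Section 4 derives the hardness of approximation, and Section 5 closes with remarks.

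## 2 Definitions

A *fingerprint vector* is a vector over $\{0,1,N\}$, where $N$ marks a missing value. Two such vectors of the same length are *compatible* unless there is a position at which one has 0 and the other has 1. A *cluster* is a nonempty set of pairwise compatible vectors.

**Definition 1** An instance of *CMV($p$)* is a set $F$ of fingerprint vectors of a common length, each containing at most $p$ symbols $N$. The task is to partition $F$ into the smallest possible number of clusters.

## 3 The NP-hardness of CMV(2)

A *vertex cover* of a simple graph $G=(V,E)$ is a set of vertices containing an endpoint of every edge. Given $G$ and an integer $k$, it is NP-complete to decide whether $G$ has a vertex cover of size at most $k$ (Karp 1972).

Our vectors have one position for each vertex and one for each edge of $G$. The set $F$ consists of three vectors $f_{u,e}$, $f_{v,e}$ and $g_e$ for every edge $e=uv$, as shown in Figure 1.

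$$
\begin{array}{c|ccc|c}
 & u & v & e & \text{all other positions}\\ \hline
f_{u,e} & 1 & 0 & N & 0\\
f_{v,e} & 0 & 1 & N & 0\\
g_e & N & N & 1 & 0
\end{array}
$$

Figure 1: The three vectors of the edge $e=uv$.

**Lemma 1** *The graph $G$ has a vertex cover of size at most $k$ if and only if $F$ can be partitioned into at most $|E|+k$ clusters.*

**Proof:** Let $C$ be a vertex cover of size at most $k$. Write each edge as $e=uv$ with $u\in C$. Make the compatible pair $\{g_e,f_{v,e}\}$ a cluster, and assign the remaining vector $f_{u,e}$ to $u$. The vectors assigned to a vertex $u$ are pairwise compatible, since each has its only 1 at position $u$. This partitions $F$ into at most $|E|+|C|$ clusters.

Conversely, take a partition of $F$ into at most $|E|+k$ clusters. At position $e$, the vector $g_e$ has 1 and the vectors of all other edges have 0. Hence

$$\text{the cluster of } g_e \text{ contains only vectors of the edge } e. \tag{1}$$

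In particular, the vectors $g_e$ occupy $|E|$ distinct clusters. The remaining clusters, at most $k$ in number, consist of $f$-vectors. These vectors have no $N$ at a vertex position, so all members of such a cluster have their 1 at the same vertex. Let $C$ be the set of vertices obtained in this way, one from each remaining cluster. Then $|C|\le k$.

Consider any edge $e=uv$. The vectors $f_{u,e}$ and $f_{v,e}$ are incompatible, so one of them, say $f_{u,e}$, lies outside the cluster of $g_e$. By (1), it does not lie in the cluster of any other $g_{e'}$ either. It therefore belongs to one of the remaining clusters, and $u\in C$. Thus $C$ is a vertex cover. □

Every vector of $F$ has at most two symbols $N$, and $F$ can be written down in polynomial time. Lemma 1 therefore gives the theorem of Figueroa et al. (2005).

**Theorem 1** *CMV(2) is NP-hard.*

## 4 Hardness of approximation for CMV(2)

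Vertex cover is APX-complete on cubic graphs (Alimonti & Kann 2000). In particular, there is a constant $\delta>0$ such that, unless P = NP, no polynomial-time algorithm approximates it on these graphs with ratio $1+\delta$. Together with Lemma 1, this gives another proof of the following result of Bonizzoni et al. (2010).

**Theorem 2** *There is a constant $\varepsilon>0$ such that CMV(2) cannot be approximated in polynomial time with ratio $1+\varepsilon$, unless P = NP.*

**Proof:** Put $\varepsilon=\delta/4$. Let $G$ be a cubic graph whose smallest vertex cover has size $\tau$. Each vertex covers three edges, so $|E|\le 3\tau$. By Lemma 1, the optimum for $F$ is $|E|+\tau$. From a partition into at most $(1+\varepsilon)(|E|+\tau)$ clusters, the proof of the lemma constructs in polynomial time a vertex cover of size at most

$$(1+\varepsilon)(|E|+\tau)-|E| \;=\; \tau+\varepsilon(|E|+\tau)\;\le\;(1+\delta)\tau .$$

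A polynomial-time algorithm with ratio $1+\varepsilon$ for CMV(2) would thus give one with ratio $1+\delta$ for vertex cover on cubic graphs. □

## 5 Concluding remarks and open problems

The vectors in the two earlier reductions have exactly two missing values. The same can be arranged here by appending one position at which every $f$-vector has $N$ and every $g$-vector has 0, which does not affect compatibility. Both theorems therefore hold even if each vector has exactly two symbols $N$ and exactly one symbol 1.

The reduction does not answer the following questions.

1. CMV(2) can be approximated in polynomial time with ratio 4 (Figueroa, Borneman & Jiang 2004), whereas Theorem 2 excludes only ratios close to 1. What is the best achievable ratio?

2. Our vectors have length $|V|+|E|$. Is there an equally short hardness proof in which the length is logarithmic in the number of vectors?
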